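# Solution robustness for network optimization problems: a classification of the polynomial cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *proactive problem* of Ales and Elloumi asks for an optimal nominal solution, and one solution per scenario, whose weighted total distance is minimal. They proved it NP-hard for integer flows and asked for polynomial cases. Assuming P ≠ NP, we determine all the minor-closed classes of networks, and more generally of totally unimodular matrices, on which it is polynomial with two or more scenarios. We do so for both of their distances, $d_{val}$ and $d_{struct}$.

With any fixed number $k\ge2$ of scenarios, the problem with $d_{val}$ is polynomial if the class excludes a fan, and NP-hard otherwise. For $d_{struct}$, the obstructions are the bundles of parallel arcs. When $k$ is part of the input, they are the bundles and the doubled cycles. When $k$ is fixed and the bounds are written in unary, they are the planar graphs. For one scenario with $d_{val}$ and binary bounds, we classify the classes closed under 2-sums.

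*Keywords:* Solution robustness; Proactive problem; Network flows; Total unimodularity; Excluded minors; Complexity dichotomy.

## 1 Introduction

A plan that is executed regularly is expensive to change. Ales and Elloumi [1] therefore propose to choose, among the optimal nominal solutions, one that needs few changes in a given set of scenarios. They show that this makes the min-cost flow and max-flow problems NP-hard, and they conclude by asking for proactive integer problems that are polynomial.

We answer this question in terms of the topology of the network. The answer extends to all totally unimodular nominal problems, such as assignment problems and systems of difference constraints.

The central case is a fixed number of scenarios with the $\ell_1$ distance. Two scenarios already make the problem NP-hard on a fan, that is, a path whose nodes are all joined to one hub. We prove that fans are the only obstruction: excluding any one of them gives a polynomial algorithm for every fixed number of scenarios.

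Section 2 states the classification and discusses earlier work. Section 3 treats unary bounds and provides a dynamic program used afterwards. Section 4 treats a fixed number of scenarios, Section 5 an arbitrary number, and Section 6 a single scenario.

## 2 Proactive problems on classes of networks

### 2.1 Totally unimodular proactive problems

The two distances of [1] are
$$d_{val}(x,y)=\sum_e|x_e-y_e|,\qquad d_{struct}(x,y)=\sum_e|\mathbb 1_{x_e>0}-\mathbb 1_{y_e>0}|.$$

> **Proactive Problem with distance $d$**
>
> *Input:* A totally unimodular (TU) matrix $A$ with column set $E$, $|E|=n$, an integer vector $b$, a cost vector $c$, integer bounds $0\le\ell^i\le u^i$ for $i=0,\dots,k$, and positive weights $w_1,\dots,w_k$.
>
> *Output:* Vectors $x^i\in X_i=\{x\in\mathbb Z^E: Ax=b,\ \ell^i\le x\le u^i\}$ minimizing $\sum_{i=1}^k w_i\,d(x^0,x^i)$, subject to $x^0$ minimizing $c^\top x$ over $X_0$.

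Index $0$ is the nominal situation. If $A$ is the incidence matrix of a digraph, this is the proactive min-cost flow problem with uncertain arc demands and capacities. Unlike [1], we let both kinds of bounds vary in the same instance.

Emptiness of $X_i$ is detected by linear programming. By total unimodularity and complementary slackness, the optimal nominal solutions are obtained by fixing some variables at one of their bounds. We may thus tighten $\ell^0,u^0$ and assume $c=0$.

For $d_{val}$, our reductions may use negative bounds. Adding the same constant to all variables changes $b$ but no distance.

### 2.2 Minor-closed classes

We refer to [19] for matroid theory. The matroids of TU matrices are called *regular*. Let $\mathcal M$ be a minor-closed class of regular matroids. The problem *on* $\mathcal M$ is the restriction to matrices whose column matroid lies in $\mathcal M$. We say that $\mathcal M$ *excludes* a graph if it does not contain its cycle matroid. Three families of graphs play a role:

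- the *bundle* $B_t$ has two nodes joined by $t$ parallel edges;
- the *necklace* $N_t$ is a cycle of length $t$ with every edge doubled;
- the *fan* $F_t$ is a path on $t$ nodes (the *rim*) and a hub joined to each of them by a *spoke*.

**Theorem 2.1.** *In each case of Table 1, the proactive problem on $\mathcal M$ is polynomial if $\mathcal M$ excludes the indicated graphs. Otherwise it is NP-hard, even for networks with zero nominal costs and unit weights.*

| Number of scenarios | Bounds | $d_{val}$ | $d_{struct}$ | Section |
|---|---|---|---|---|
| fixed, $k\ge1$ | unary | some planar graph | some planar graph | 3 |
| fixed, $k\ge2$ | binary | **some fan** | some bundle | 4 |
| part of the input | unary or binary | some bundle and some necklace | some bundle and some necklace | 5 |

*Table 1: What a class must exclude for the proactive problem to be polynomial.*

The theorem also holds for minor-closed classes of multigraphs. Our hard instances are minors of the listed graphs. Conversely, by Whitney's 2-isomorphism theorem, bundles, necklaces and 3-connected planar graphs are determined by their matroids, up to isolated nodes. A graph with the matroid of a long fan is a strip of triangles, and contracting its shorter side gives a long fan.

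Hardness for $k$ scenarios implies hardness for more, since a scenario with the nominal bounds costs nothing.

Our algorithms put $A$ in the *standard form* $[\,I\mid -D\,]$. The rows of the TU matrix $D$ are labelled by a basis $R\subseteq E$, and its columns by $C=E\setminus R$. Pivoting changes the basis and preserves the kernel, the matroid and total unimodularity. The *graph of $D$* joins $e\in R$ to $f\in C$ when $D_{ef}\neq0$.

We write $D[X,Y]$ for the submatrix with rows $R\cap X$ and columns $C\cap Y$. The matrix $D[X]=D[X,X]$ represents a minor. With $r$ the rank function, the *connectivity* of $X\subseteq E$ is the submodular function
$$\lambda(X)=r(X)+r(E\setminus X)-r(E)=\operatorname{rank}D[X,E\setminus X]+\operatorname{rank}D[E\setminus X,X].$$

### 2.3 Literature review on coupled solutions

Earlier results on coupled solutions concern particular problems or graph classes. The recoverable spanning tree problem with interval costs is polynomial [14], whereas the recoverable assignment problem is hard [10]. Büsing, Koster and Schmitz [4] minimize the largest cost of flows that must agree on prescribed arcs. Their problem is weakly NP-hard on series-parallel digraphs. Bodlaender et al. [2] prove that integer two-commodity flow with binary capacities is NP-complete at pathwidth 13. Truemper and Soun [22] study unimodular multicommodity networks through forbidden subgraphs.

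Our main algorithm is related to block-structured integer programming. Blocks that contribute to a few common sums give $n$-fold programs [7]. Blocks that share a few variables give two-stage stochastic programs [13]. Each structure stays tractable when nested in itself [15], and both have matroid descriptions [3]. Their natural common generalization is NP-hard [9]. The key point of Section 4 is that total unimodularity prevents almost every block from being coupled in both ways. The two structures can then be alternated to any fixed depth.

We use two structure theorems, quoted where they are needed [12, 16]. The dynamic program of Section 3 follows [6], and the proximity argument of Section 4 follows [5].

## 3 Solution robustness with unary bounds

**Theorem 3.1.** *For both distances, the proactive problem is NP-hard on planar networks, even with one scenario and bounds in $\{0,1\}$.*

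*Proof.* It is NP-complete to decide whether a partial 3-edge-coloring of a planar cubic bipartite graph extends to a proper 3-edge-coloring [17]. Let each side of the graph have $\nu$ nodes. Orient the edges from one side to the other, with supplies and demands $2$.

Add a parallel copy of each edge of a perfect matching, fixed to $(x^0,x^1)=(1,0)$. Fix the edges precolored $1,2,3$ to $(1,1),(0,1),(0,0)$ respectively. All other bounds are $[0,1]$.

On the original edges, $x^0$ is a perfect matching and $x^1$ is a 2-factor. The solution cost is thus at least $2\nu$, with equality exactly when the matching lies in the 2-factor. Such pairs correspond to the extensions of the coloring. ∎

**Lemma 3.2.** *Fix $k$ and a class $\mathcal M$ that excludes a planar graph. Restrict each variable $x^i_e$ to a given list of values. Suppose that, for all $i$ and $X\subseteq E$, each entry of $A_Xx^i_X$ then takes at most $U$ values. For both distances, the restricted problem can be solved in time polynomial in $U$ and in the size of the input and the lists.*

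*Proof.* Binary matroids that exclude a fixed planar graph have bounded branch-width [12]. A branch decomposition of bounded width can be found in polynomial time [18]. This gives a rooted binary tree with leaf set $E$, in which the set $X$ of leaves below any node has $\lambda(X)\le\kappa$, for a constant $\kappa$.

If $Ax=b$, then $A_Xx_X$ lies in the affine space $\operatorname{span}(A_X)\cap(b+\operatorname{span}(A_{E\setminus X}))$, of dimension $\lambda(X)$. A point of this space is determined by $\lambda(X)$ suitable coordinates, so at most $U^\kappa$ points occur for each $i$.

For each node and each $(k+1)$-tuple of such points, store a cheapest assignment on $X$ that produces it. Both distances are sums over $E$. The table of a node is therefore obtained by combining all pairs of entries of its children and discarding the results outside the affine space. The root gives an optimal solution. ∎

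**Corollary 3.3.** *If $k$ is fixed, the bounds are unary and $\mathcal M$ excludes a planar graph, the proactive problem on $\mathcal M$ is polynomial for both distances.*

## 4 Solution robustness with a fixed number of scenarios

### 4.1 Complexity with distance $d_{val}$

We reduce from *Simultaneous Incongruences* [21]. Given pairs $(m_j,a_j)$ with $m_j\ge2$ and $0\le a_j<m_j$, it asks for an integer $\tau$ with $\tau\not\equiv a_j\pmod{m_j}$ for all $j$.

This problem is NP-hard even with unary moduli. Indeed, assign one of the first primes to each variable of a 3-SAT formula, and forbid all residues other than $0$ and $1$ modulo this prime. For each clause, forbid the falsifying residue modulo the product of its three primes.

Put $P=\prod_jm_j$. The instance is positive if and only if there are integers $\tau\in[0,P]$ and $\beta_j\in[0,P]$ such that
$$a_j+1-m_j\ \le\ \tau-m_j\beta_j\ \le\ a_j-1\qquad\text{for all }j.\tag{1}$$

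**Theorem 4.1.** *With distance $d_{val}$ and two scenarios, the proactive problem is NP-hard on minors of fans.*

*Proof.* An arc carries a triple $z=(z_0,z_1,z_2)$, restricted to a box of our choice. It costs $|z_1-z_0|+|z_2-z_0|$.

**Construction of the network.** All supplies are zero, spokes leave the hub, and rim arcs point forward. We list the spokes and rim arcs in their order along the rim, consecutive spokes being parallel. The sum of the values of the spokes listed so far is called the *register*. Flow conservation says exactly that each rim arc carries the current register and that the final register is zero. All costs below are given up to known additive constants.

*Probes.* Let $M=2P$, let $\sigma\in\{+1,0,-1\}^2$ and put $o=(0,\sigma_1M,\sigma_2M)$. Let $Q\subseteq[-P,P]^3$ be a box, by default the whole cube. A *$\sigma$-probe* is a spoke fixed to $o$, a rim arc with box $Q+o$, and a spoke fixed to $-o$.

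A probe leaves the register $z$ unchanged and forces $z\in Q$. For $i=1,2$, it costs $\sigma_i(z_i-z_0)$ if $\sigma_i\ne0$, and $|z_i-z_0|$ if $\sigma_i=0$. A *test* is a $(+,+)$-probe followed by a $(-,-)$-probe. It forces $z\in Q$ at constant cost.

*Subtractions.* For $\eta=\pm1$, the sequence in Table 2 is applied to a register $(0,\beta,\alpha)$. The variables $p,p',s$ range over $[0,P]$, and the last line forces $p'=p$.

| Elements | Register afterwards | Cost |
|---|---|---|
| probes $(\eta,-)$, $(+,-)$, $(-,-)$, forcing $z_0=0$ | $(0,\beta,\alpha)$ | $\eta\beta-3\alpha$ |
| spoke $(p,0,0)$ | $(p,\beta,\alpha)$ | $2p$ |
| three $(0,+)$-probes | $(p,\beta,\alpha)$ | $3\lvert\beta-p\rvert+3(\alpha-p)$ |
| spoke $(-p',0,-s)$, then the test $z_0=0$ | $(0,\beta,\alpha-s)$ | $p+\lvert p-s\rvert$ |

*Table 2: A subtraction.*

The total cost is $\eta\beta$ plus the *penalty* $3|\beta-p|+|p-s|$. The penalty vanishes exactly when $s=p=\beta$. An *addition* is the same sequence in reverse order, with the values of all spokes negated. It turns $(0,\beta,\alpha-s)$ into $(0,\beta,\alpha)$ at the same cost.

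*The whole sequence.* Start with a spoke $(0,0,\tau)$, where $\tau\in[0,P]$, and a $(0,-)$-probe. Their costs cancel. Then, for each $j$, append:

1. a spoke $(0,\beta_j,0)$ with $\beta_j\in[0,P]$;
2. $m_j$ subtractions;
3. the test $a_j+1-m_j\le z_2\le a_j-1$;
4. $m_j$ additions;
5. a spoke $(0,-\beta'_j,0)$ with $\beta'_j\in[0,P]$, and the test $z_1=0$.

The last test forces $\beta'_j=\beta_j$, so the spokes of steps 1 and 5 cost $2\beta_j$. We cancel this by taking $\eta=-1$ in $m_j+1$ of the $2m_j$ operations and $\eta=+1$ in the others.

End with a $(0,-)$-probe and a spoke $(0,0,-\tau')$, where $\tau'\in[0,P]$. Their costs also cancel. The network has $O(\sum_jm_j)$ arcs.

**Solving the incongruences from a proactive solution.** The solution cost is a known constant plus the sum of the penalties. If all penalties vanish, the register is $(0,0,\tau)$ before each step 1, and step 3 enforces (1). Conversely, a solution of (1) gives flows without penalty whose registers all meet the boxes of the probes. The optimum thus equals the constant if and only if the instance is positive. ∎

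We now prove that fans are the only obstruction.

**Theorem 4.2.** *If $k$ is fixed and $\mathcal M$ excludes a fan, the proactive problem with distance $d_{val}$ is polynomial on $\mathcal M$.*

We show that some integer optimum lies near an optimum of the linear relaxation, and then apply Lemma 3.2.

A *vector flow* of $D$ is a family $g=(g_e)_{e\in E}$ of vectors of $\mathbb Q^{k+1}$ with $g_e=\sum_{f\in C}D_{ef}g_f$ for all $e\in R$. Equivalently, it is a $(k+1)$-tuple of vectors of $\ker A$. Let $W$ be the set of linear forms $z_i$ ($0\le i\le k$) and $z_i-z_0$ ($1\le i\le k$) on $\mathbb Q^{k+1}$. For $Z\subseteq E\times W$, let $V(Z)$ be the space of vector flows with $\omega(g_e)=0$ for all $(e,\omega)\in Z$.

**Definition 4.3.** A rational subspace is *$\gamma$-generated* if it is spanned by integer vectors with entries in $[-\gamma,\gamma]$. The matrix $D$ is *$\gamma$-tame* if every space $V(Z)$ is $\gamma$-generated.

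Tameness depends only on $\ker A$, so it is invariant under pivoting.

**Lemma 4.4.** *Let $D$ be $\gamma$-tame, and let $\bar x=(\bar x^0,\dots,\bar x^k)$ be a rational optimum of the linear relaxation. Some integer optimum $x$ satisfies $\|x-\bar x\|_\infty\le(k+1)n\gamma$.*

*Proof.* Identify a vector flow $g$ with the vector $(\omega(g_e))_{e,\omega}$. Let $x$ be an integer optimum. By conformal decomposition [20], $x-\bar x=\sum_j\mu_jg^j$ with at most $(k+1)n$ terms. Here $\mu_j>0$, and each $g^j$ is a nonzero vector flow of minimal support whose nonzero values have the same signs as those of $x-\bar x$.

If $Z$ is the zero set of $g^j$, then $V(Z)$ is a line. We may therefore take $g^j$ integral with entries in $[-\gamma,\gamma]$.

Suppose $\mu_j\ge1$. For every pair $(e,\omega)$, the values at $\bar x+g^j$ and $x-g^j$ lie between those at $\bar x$ and $x$, and have the same sum. Both new points are thus feasible. By convexity of the absolute value, their total cost is at most that of $\bar x$ and $x$. Since $\bar x$ is optimal, $x-g^j$ is again an integer optimum. Repeat until every $\mu_j<1$. ∎

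The next lemma is the linear analogue of the arguments behind $n$-fold and two-stage programming. Its bound does not depend on the number of spaces.

**Lemma 4.5.** *For all $\gamma$ and $q$ there is $\gamma'$ with the following property. Let $V_j\subseteq\mathbb Q^q\times\mathbb Q^{n_j}$ be finitely many $\gamma$-generated spaces, with elements written $(y_j,z_j)$. Then both of the following subspaces of $\prod_jV_j$ are $\gamma'$-generated:*

1. *the subspace where $\sum_jy_j=0$;*
2. *the subspace where all the $y_j$ are equal.*

*Proof.* Fix bounded integer generators of each $V_j$, and put $\Delta=q!\,\gamma^q$.

(1) Among all generators, choose at most $q$ whose $y$-parts form a basis of the span of all $y$-parts. By Cramer's rule, a nonzero multiple of any other generator combines with the chosen ones into a vector with $\sum_jy_j=0$. The coefficients are integers of absolute value at most $\Delta$. These vectors span the subspace.

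(2) Let $T_j$ be the projection of $V_j$ on $\mathbb Q^q$, and let $T=\bigcap_jT_j$. There are finitely many $\gamma$-generated subspaces of $\mathbb Q^q$, hence finitely many possible $T$. So $T$ has an integer basis bounded in terms of $\gamma$ and $q$.

Let $y$ be a vector of this basis. For each $j$, Cramer's rule writes $\Delta!\cdot y$ as a bounded integer combination of the $y$-parts of at most $q$ generators of $V_j$. This lifts $\Delta!\cdot y$ to a bounded integer vector of the subspace. It remains to span the vectors with all $y_j=0$, which (1) does for each $V_j$ separately. ∎

Total unimodularity reduces every coupling of small rank to these two operations.

**Lemma 4.6.** *Let $D$ be TU. Let $E$ be partitioned so that every union of parts has connectivity at most $\kappa$. After pivoting, $E$ splits into a core $E_0$ and blocks $K$ such that:*

1. *$E_0$ meets at most $2\kappa+2\cdot9^\kappa$ parts, and each block lies in one part;*
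2. *$\lambda(E_0)\le\kappa$, and $D[K,K']=0$ for distinct blocks $K,K'$;*
3. *each block satisfies $D[K,E_0]=0$ or $D[E_0,K]=0$.*

*Proof.* Take a largest nonsingular submatrix, possibly empty, whose row and column labels all lie in different parts. Its order is at most the connectivity of the union of the parts containing its rows, hence at most $\kappa$. Let $X$ be the union of the at most $2\kappa$ parts that it meets.

Pivot on this submatrix. For a row $e$ and a column $f$ outside $X$, the new entry is, up to sign, the determinant of the submatrix enlarged by $e$ and $f$. By maximality, it vanishes when $e$ and $f$ lie in different parts. From now on, $D$ is the pivoted matrix. Each connected component of the graph of $D[E\setminus X]$ lies in one part.

Call such a component *mixed* if it is adjacent both to a row in $X$ and to a column in $X$. We claim that at most $2\cdot9^\kappa$ components are mixed.

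A $\{0,\pm1\}$-matrix of rank at most $\kappa$ has at most $3^\kappa$ distinct rows and at most $3^\kappa$ distinct columns. Apply this to $D[X,E\setminus X]$ and $D[E\setminus X,X]$. If the claim fails, three components are adjacent to the same row $e\in X$ and to the same column $f\in X$.

In the $i$-th of these components, take a shortest path $L_i$ from a neighbor of $e$ to a neighbor of $f$. This path is induced, starts with a column and ends with a row. Only its first node is adjacent to $e$, and only its last node to $f$.

A path with an even number of nodes has a unique perfect matching. Hence $D[L_i]$ has determinant $\pm1$, and so has $D[L_i\cup\{e,f\}]$ once its entry $D_{ef}$ is replaced by $0$. Therefore
$$\varepsilon_i=-D[\{e\},L_i]\;D[L_i]^{-1}\,D[L_i,\{f\}]\in\{-1,1\}.$$
For every $S\subseteq\{1,2,3\}$, the Schur complement formula gives
$$\det D\Big[\{e,f\}\cup\bigcup_{i\in S}L_i\Big]=\pm\Big(D_{ef}+\sum_{i\in S}\varepsilon_i\Big).$$
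As $S$ varies, the parenthesis takes four consecutive integer values. This contradicts total unimodularity and proves the claim.

Let $E_0$ be the union of $X$ and the mixed components, and let the blocks be the other components. Every edge leaving $E_0$ has an end in $X$. Thus $\lambda(E_0)\le\lambda(X)\le\kappa$, and the three properties hold. ∎

A *$(\delta,\kappa)$-hierarchy* is a sequence of successively finer partitions $\mathcal P_0=\{E\},\mathcal P_1,\dots,\mathcal P_\delta$, the last one into singletons. We require $\lambda(X)\le\kappa$ whenever $X$ is a union of parts of $\mathcal P_j$ inside a single part of $\mathcal P_{j-1}$. Submatrices inherit hierarchies.

**Lemma 4.7.** *For all $k,\delta,\kappa\ge1$ there is $\gamma$ such that every TU matrix with a $(\delta,\kappa)$-hierarchy is $\gamma$-tame.*

*Proof.* We use induction on $\delta$, for all $\kappa$ at once. Put $p=4\kappa+2\cdot9^\kappa$.

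First, there is a constant $\gamma_0$ such that, for any basis, $D[Y]$ is $\gamma_0$-tame whenever $Y$ meets at most $p$ parts of $\mathcal P_1$. If $\delta=1$, then $|Y|\le p$ and there are finitely many such matrices. If $\delta\ge2$, omitting $\mathcal P_1$ gives a $(\delta-1,p\kappa)$-hierarchy of $D[Y]$, by submodularity, and the induction hypothesis applies.

Now apply Lemma 4.6 to $\mathcal P_1$. Call a block *additive* if $D[K,E_0]=0$, and *shared* otherwise. Let $E_a$ and $E_s$ be the unions of the blocks of each kind.

Choose a largest nonsingular submatrix $D[I_a,J_a]$ of $D[E_0,E_a]$, and a largest nonsingular submatrix $D[I_s,J_s]$ of $D[E_s,E_0]$. Both have order at most $\kappa$, and
$$\begin{aligned}D[E_0,E_a]&=D[E_0,J_a]\,D[I_a,J_a]^{-1}D[I_a,E_a],\\ D[E_s,E_0]&=D[E_s,J_s]\,D[I_s,J_s]^{-1}D[I_s,E_0].\end{aligned}\tag{2}$$

Consider the following local vector flows:

- a flow $h^0$ of $D[E_0\cup J_a\cup I_s]$;
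- a flow $h^K$ of $D[K\cup I_a]$ for each additive block $K$;
- a flow $h^K$ of $D[K\cup J_s]$ for each shared block $K$.

Each of these matrices meets at most $p$ parts, so it is $\gamma_0$-tame. Call the coordinates outside $E_0$, respectively outside $K$, *auxiliary*. Impose
$$D[I_a,J_a]\,h^0_{J_a}=\sum_{K\text{ additive}}h^K_{I_a},\tag{3}$$
$$h^0_{I_s}=D[I_s,J_s]\,h^K_{J_s}\qquad\text{for every shared block }K.\tag{4}$$

Let $g$ be obtained by forgetting the auxiliary coordinates. By (2) and (3), the contribution of $h^0_{J_a}$ to the rows of $E_0$ equals that of all the columns of $E_a$. Since $D[I_s,J_a]=0$, equations (2) and (4) show that the contribution of $h^K_{J_s}$ to the rows of a shared block equals that of the columns of $E_0$. So $g$ is a vector flow of $D$. Conversely, every vector flow arises in this way: define the auxiliary rows by their row equations, and the auxiliary columns by (3) and (4).

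Fix $Z$ and impose its conditions on the non-auxiliary coordinates. Each local space is then $\gamma_0$-generated. Append to $h^0$ and to each additive $h^K$ its term in (3), with the appropriate sign. This adds at most $(k+1)\kappa$ coordinates, which are bounded integers on the generators. By Lemma 4.5(1), the solutions of (3) form a space with bounded integer generators.

Next, append the terms of (4) to this space and to the spaces of the shared blocks, and apply Lemma 4.5(2). Projecting out the auxiliary and appended coordinates gives $V(Z)$. Its generators are bounded in terms of $k,\delta,\kappa$ only. ∎

*Proof of Theorem 4.2.* Binary matroids that exclude a fixed fan have bounded branch-depth [16, Corollary 4.2]. Branch-depth at most $\kappa$ means the following [8]: there is a tree of radius at most $\kappa$ with leaf set $E$ such that, at each inner node, every union of branches has connectivity at most $\kappa$.

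Root this tree at a center. Let $\mathcal P_j$ consist of the leaf sets below the nodes of depth $j$, and of the shallower leaves as singletons. This is a $(\kappa,\kappa)$-hierarchy. By Lemma 4.7, $D$ is $\gamma$-tame for a constant $\gamma$.

Solve the linear relaxation. By Lemma 4.4, each variable may be restricted to the integers between its bounds that lie within $(k+1)n\gamma$ of its relaxed value. Each partial row sum then takes $O(n^2)$ values. Since fans are planar, Lemma 3.2 applies. ∎

Theorem 4.2 covers, for instance, transportation networks with a fixed number of sources. It also covers cycles with arbitrarily many parallel arcs on each segment, which have both long cycles and large minimal cuts.

### 4.2 Complexity with distance $d_{struct}$

**Theorem 4.8.** *With distance $d_{struct}$ and two scenarios, the proactive problem is NP-hard on bundles.*

*Proof.* Given positive integers $s_1,\dots,s_{2p}$ of sum $2S$, it is NP-complete to decide whether $p$ of them sum to $S$ [11]. Let $L=1+\max_es_e$.

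Create one arc per integer, with lower bounds $0$ and capacities $(u^0_e,u^1_e,u^2_e)=(1,s_e,L-s_e)$. The supply is $pL+1$. One more arc is fixed to positive values chosen so that the other arcs carry in total $p$, $S$ and $pL-S$ in the three flows.

If the solution cost is zero, the three flows use the same set $Y$ of these other arcs. Then $|Y|=p$, $s(Y)\ge S$ and $pL-s(Y)\ge pL-S$, so $s(Y)=S$. Conversely, saturating such a set gives cost zero. ∎

The algorithms for $d_{struct}$ rely on one observation.

**Property 4.9.** *Some optimal solution has the following form. For each $i$ there is a basis such that every nonbasic variable $x^i_e$ lies in $\{0,1,\ell^i_e,u^i_e\}$.*

*Proof.* Take an optimal solution. Add to the relaxation of $X_i$ the bound $x_e\ge1$ where $x^i_e>0$, and $x_e=0$ elsewhere. Any vertex of the resulting polytope is integral, has the support of $x^i$, and has the stated form. ∎

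**Theorem 4.10.** *If $k$ is fixed and $\mathcal M$ excludes a bundle, the proactive problem with distance $d_{struct}$ is polynomial on $\mathcal M$.*

*Proof.* Suppose $B_t$ is excluded. Contracting the complement of a cocircuit gives a bundle, so all cocircuits have fewer than $t$ elements. Each row of a standard form is supported on a cocircuit.

In Property 4.9, each basic variable is thus determined by the equation of a cocircuit and by fewer than $t$ values, each with four possibilities. Enumerating the cocircuits and these values gives a list of polynomial length for each variable. The rows of the standard form have fewer than $t$ nonzero entries, so their partial sums also take polynomially many values. Lemma 3.2 applies. ∎

## 5 Solution robustness with an arbitrary number of scenarios

Both algorithms of this section use the following bound.

**Lemma 5.1.** *Suppose that $\mathcal M$ excludes $B_t$ and $N_t$, with $t\ge3$. Then each connected component of the graph of $D$ has at most $t^{2t}$ columns.*

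*Proof.* A binary matroid is determined by the graph of a standard form. A row with $t$ neighbors would give a bundle, so every row has fewer than $t$ neighbors. An induced path with $t$ rows and $t-1$ columns represents $F_t$, which has $B_t$ as a minor. So each component has diameter less than $2t$.

Suppose that a column $f$ has at least $t^2$ columns at distance two. Cover them by a minimal set of rows adjacent to $f$. This set has at least $t$ rows, and each of them covers a column that no other one covers. Then $f$, $t$ of these rows and their private columns induce a subdivided star. It represents $N_t$ with one more edge inserted in the cycle, a contradiction.

Thus every column has fewer than $t^2$ columns at distance two, and the bound follows. ∎

The proactive problem separates over these components. In the algorithms below we therefore assume that $D$ has at most $q=t^{2t}$ columns.

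### 5.1 Complexity with distance $d_{val}$

**Theorem 5.2.** *If $k$ is part of the input, the proactive problem with distance $d_{val}$ is strongly NP-hard on bundles and on necklaces.*

*Proof.* We reduce from Max-Cut [11] on a graph with an even number $\nu$ of nodes. Each edge $uv$ gives two scenarios, $(u,v)$ and $(v,u)$.

**Bundles.** Take one arc with bounds $[0,1]$ per node, one slack arc with bounds $[0,\nu]$, and supply $\nu$. Scenario $(u,v)$ fixes arc $u$ to $1$ and arc $v$ to $0$. It costs $0$ if $(x^0_u,x^0_v)=(1,0)$, and $2$ otherwise. An edge thus costs $2$ if $x^0$ cuts it, and $4$ if not.

**Necklaces.** Take one pair of parallel arcs per node and two extra pairs. Orient all arcs along the cycle, with zero supplies. Nominally, the extra pairs are fixed to $(0,0)$, and the pair of node $j$ carries $(a_j,-a_j)$ with $a_j\in\{0,1\}$.

In scenario $(u,v)$, let $\tau$ be the total flow of each pair. Unspecified bounds are $[-2,2]$.

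- The extra pairs have boxes $\{0\}\times[0,1]$ and $\{1\}\times[-1,0]$. They force $\tau\in\{0,1\}$ and cost $2$ together.
- The first arc of $u$ is fixed to $1$. This pair costs $1-a_u+|\tau-1+a_u|$.
- The second arc of $v$ is fixed to $0$. This pair costs $a_v+|\tau-a_v|$.
- In half of the other pairs $j$, the first arc is fixed to $0$, at cost $\tau+2a_j$. In the other half it is fixed to $2$, at cost $4-\tau-2a_j$.

Scenario $(v,u)$ uses the same two halves, with their roles exchanged. The linear terms in $\tau$ cancel within each scenario. The linear terms in the $a_j$ cancel between the two scenarios. After minimizing over $\tau$, the edge costs a constant plus $2|1-a_u-a_v|$. This last term is $0$ if the edge is cut and $2$ if not. ∎

**Theorem 5.3.** *If $\mathcal M$ excludes a bundle and a necklace, the proactive problem with distance $d_{val}$ is polynomial on $\mathcal M$, even if $k$ is part of the input.*

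*Proof.* A vector flow $(g^0,\dots,g^k)$ is determined by its values on the column set $C$. Fix $Z$. For $i\ge1$, let $V_i$ be the space of pairs $(g^0_C,g^i_C)$ satisfying the conditions of $Z$ that involve only the indices $0$ and $i$.

Each $V_i$ is the kernel of a $\{0,\pm1\}$-matrix with at most $2q$ columns, so finitely many such spaces can occur. By Lemma 4.5(2), $D$ is $\gamma$-tame with $\gamma$ depending only on $q$.

Lemma 4.4 leaves polynomially many candidates for each $x^i$. For each candidate $x^0$, choose the best $x^i$ separately in each scenario. ∎

### 5.2 Complexity with distance $d_{struct}$

**Theorem 5.4.** *If $k$ is part of the input, the proactive problem with distance $d_{struct}$ is strongly NP-hard on bundles and on necklaces.*

*Proof.* **Bundles.** We ask whether a graph has a vertex cover of size $p$. Take one arc with bounds $[0,1]$ per node, an extra arc nominally fixed to $2$, and supply $p+2$. The scenario of an edge $uv$ fixes the extra arc to $1$ and raises the capacities of $u$ and $v$ to $2$. It can keep the nominal support exactly when this support contains $u$ or $v$. So the optimum is zero if and only if the cover exists.

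**Necklaces.** We reduce from Max-Cut. Take one pair per node and one extra pair, oriented along the cycle, with zero supplies. Nominally, the extra pair is fixed to $(0,1)$, and the pair of node $j$ carries $(a_j,1-a_j)$ with $a_j\in\{0,1\}$.

In scenario $(u,v)$, the extra pair has box $\{1\}\times[0,1]$. The second arc of $u$ and the first arc of $v$ have bounds $[0,1]$. All other arcs have bounds $[0,2]$.

Sending one unit around the cycle costs $2$ at best. Sending two units costs $1+(1-a_u)+a_v$ at best. The scenario thus costs $1$ if $(a_u,a_v)=(1,0)$, and $2$ otherwise. The two scenarios of an edge cost $3$ if it is cut and $4$ if not. ∎

**Theorem 5.5.** *If $\mathcal M$ excludes a bundle and a necklace, the proactive problem with distance $d_{struct}$ is polynomial on $\mathcal M$, even if $k$ is part of the input.*

*Proof.* Every basis leaves at most $q$ nonbasic variables. Property 4.9 thus gives at most $(4n)^q$ candidates for each $x^i$. We conclude as in Theorem 5.3. ∎

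This completes the proof of Theorem 2.1.

## 6 Solution robustness with a single scenario

Theorem 4.1 needs two scenarios, because series-parallel networks, and hence fans, are easy with only one. This fact is close to the unimodularity results of [22], and we claim no novelty for it.

It marks the exact boundary among classes closed under 2-sums. For networks, a 2-sum replaces an arc by a two-terminal network. Every class defined by 3-connected excluded minors is closed under this operation.

**Theorem 6.1.** *Let $\mathcal M$ be closed under minors and 2-sums. With distance $d_{val}$, one scenario and binary bounds, the proactive problem on $\mathcal M$ is polynomial if $\mathcal M$ excludes $K_4$, and NP-hard otherwise.*

*Proof.* Suppose first that $\mathcal M$ contains the matroid of $K_4$. We reduce from system (1). Arcs carry pairs $(x,y)$, supplies are zero, and unspecified bounds are $[-2P,2P]$.

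**Construction of the network.** Let $M=4P$. A *link* with box $Q$ consists of two pairs of parallel arcs in series. For $\sigma=\pm1$, one pair has an arc fixed to $(0,-\sigma M)$ and an arc with box $Q+(0,\sigma M)$. A link can carry exactly the values in $Q$, always at cost $4M$. An ordinary arc costs the *penalty* $|x-y|$.

Let $H_1$ be an ordinary arc. The network $H_{m+1}$ has terminals $s,t$ and two inner nodes $u,v$. It consists of:

- a copy of $H_m$ from $s$ to $u$;
- links $sv$ and $ut$ with $y=0$;
- a link $uv$ with $x=0$;
- an ordinary arc $vt$.

If $su$ carries $(m\beta,\beta)$, then $uv$ carries $(0,\beta)$. The arc $vt$ then has no penalty exactly when $sv$ carries $(\beta,0)$. By induction, $H_m$ carries without penalty exactly the values $(m\beta,\beta)$ with $\beta$ an integer, as far as the bounds allow.

For each $j$, put $H_{m_j}$ in parallel with a link with $a_j+1-m_j\le x\le a_j-1$. Connect these networks in series, and close the cycle by a link with $0\le x\le P$ and $y=0$. The result is obtained by 2-sums from minors of $K_4$, so its matroid lies in $\mathcal M$.

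**Solving the incongruences from a proactive solution.** If a solution without penalty sends $(\tau,0)$ around the cycle, then $\tau\not\equiv a_j\pmod{m_j}$ for all $j$. Conversely, a solution of (1) has $m_j\beta_j\le2P$, and gives flows without penalty that respect the bounds.

**The polynomial case.** Suppose now that $K_4$ is excluded. Let $H=\{0,\pm(1,0),\pm(0,1),\pm(1,1)\}$. A set $Z$ restricts each $g_e$ to a subspace $S_e$, which is $\{0\}$, one of the three lines spanned by vectors of $H$, or $\mathbb Q^2$. We show by induction on $n$ that $V(Z)$ is spanned by flows with all values in $H$.

A nonempty binary matroid without a $K_4$ minor has a loop, a coloop, or two elements $e,f$ in series or in parallel [19]. Loops and coloops are immediate.

If $e,f$ are in series, then $g_e=\pm g_f$. We contract $f$ and replace $S_e$ by $S_e\cap S_f$.

If they are in parallel, we delete $f$ and replace $S_e$ by $S_e+S_f$. Every vector of $H\cap(S_e+S_f)$ is the sum of a vector of $H\cap S_e$ and a vector of $H\cap S_f$, so the generators lift. Together with the flows supported on $\{e,f\}$ with values in $H\cap S_e\cap S_f$, the lifts span $V(Z)$.

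Thus $D$ is $1$-tame, and Lemmas 4.4 and 3.2 give a polynomial algorithm. ∎

## Conclusion

For at least two scenarios, we classified the proactive problem on every minor-closed class of totally unimodular matrices. The classification covers both distances of [1], fixed and variable numbers of scenarios, and both encodings of the bounds. Only four families of obstructions occur: bundles, necklaces, fans and planar graphs.

The case of one scenario with binary bounds is settled here only for $d_{val}$ and for classes closed under 2-sums. It remains open for general minor-closed classes. Our algorithms do not cover the variant of [1] in which the nominal cost may exceed its optimum by a factor $1+\varepsilon$, since this adds a knapsack constraint. Finally, their running times depend heavily on the excluded graph, and practical versions remain to be found.
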